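# Optimal Approximation of Dictionary Selection with Application to Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well dictionary selection can be approximated in polynomial time. The task is to pick $k$ atoms from a pool so that each given signal is well approximated by $s$ of them. Suppose the Gram matrices of the optimal supports have smallest eigenvalue at least $\lambda$, and that of the pool has smallest eigenvalue at least $\nu\le\lambda$. We achieve the ratio $\lambda/(1+\lambda-\nu)$, up to a factor that tends to one as $s$ grows, and prove that any larger constant is NP-hard. For every $s$ we obtain the ratio $0.3\lambda$ with no assumption on the pool, both offline and online. For sparse regression, the classical ratio $1-e^{-\nu}$ improves to $(1-\varepsilon)\nu$, and the constant $\nu$ is optimal.

## 1. Introduction

Sparse coding of images and audio, media summarization and variable selection all call for a few vectors that explain the data. In *dictionary selection* (Krause & Cevher, 2010), one chooses $k$ atoms from a finite pool and represents each signal by $s$ of the chosen atoms. The objective is the total variance explained. With one signal and $k=s$, this is subset selection for linear regression.

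The objective is not submodular, since two nearly parallel atoms can be useless alone and valuable together. Without some control on such cancellations, even sparse regression is hard to approximate (Foster et al., 2015). Guarantees therefore depend on the extreme eigenvalues $\lambda_{\min}(j)$ and $\lambda_{\max}(j)$ over Gram matrices of at most $j$ atoms.

Existing methods are greedy. Das & Kempe (2011) proved the ratio $(1-1/e)\lambda_{\min}(s)/\lambda_{\max}(s)$, whose denominator can be of order $s$. Fujii & Soma (2018) adapted an algorithm for two-stage submodular maximization (Stan et al., 2017) and obtained $\chi^2(1-e^{-1/\chi})$, where $\chi=\lambda_{\min}(2s)/\lambda_{\max}(2)$. Both bounds vanish if the pool contains one nearly duplicated atom. Guarantees that depend only on the optimal solution are known for column subset selection (Altschuler et al., 2016) and dictionary learning (Bhaskara & Tai, 2019), with enlarged budgets. To our knowledge, the optimal ratio for dictionary selection has remained open, as has the necessity of the quadratic dependence on $\lambda_{\min}$.

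We optimize a distribution over atoms and then sample from it. Two sampling schemes are used. The first fills every slot of the dictionary from one distribution and works for any pool. The second tosses a coin for each atom and benefits from a well-conditioned pool.

When both budgets may be multiplied by $\beta\ge1$, we show that the approximation threshold for large $s$ is

$$\rho(\beta,\lambda,\nu)=\min\left\{1,\ \frac{\beta\lambda}{1+\beta(\lambda-\nu)}\right\}.$$

The original problem is the case $\beta=1$.

Several ingredients come from earlier work. The second-moment calculations are versions of Maurey's empirical method (Pisier, 1981). The terms $x_a^2/z_a$ and the extraction of a diagonal from the Gram matrix come from perspective relaxations (Pilanci et al., 2015; Dong et al., 2015). Balkanski et al. (2016) coupled fractional supports to a fractional dictionary, and Ross et al. (2013) filled a whole list from one online learner. Our reduction starts from the proof system of Feige (1998), whose construction also underlies the result of Foster et al. (2015).

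## 2. Background

The pool consists of $n$ unit vectors, the columns of a matrix $A$. The signals $y_1,\dots,y_T$ have norm at most one, and $1\le s\le k\le n$. For a set $S$ of atoms, let

$$f_t(S)=\max_{w\in\operatorname{span}S}\ \big(2\langle y_t,w\rangle-\|w\|^2\big). \tag{1}$$

This is the squared norm of the projection of $y_t$ onto the span of $S$.

Call $S$ **$\lambda$-conditioned** if $\|Ax\|^2\ge\lambda\|x\|^2$ for every $x$ supported on $S$. Our benchmark is

$$\mathrm{OPT}_\lambda=\max_{|D|\le k}\sum_{t=1}^T\max\{f_t(S): S\subseteq D,\ |S|\le s,\ S\text{ is }\lambda\text{-conditioned}\}.$$

It equals the unrestricted optimum $\mathrm{OPT}$ whenever some optimal solution has $\lambda$-conditioned supports. This always holds for $\lambda=\lambda_{\min}(s)$.

Fix $\beta\ge1$ such that $K=\beta k$ and $r=\beta s$ are integers. A **$\beta$-solution** consists of a dictionary $D$ with $|D|\le K$ and supports $S_t\subseteq D$ with $|S_t|\le r$. Its value is $\sum_t f_t(S_t)$.

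Only inner products matter, so an instance may be specified by them. Running times are polynomial in the input size and $\beta$. The offline convex programs below can be solved to exponentially small error in polynomial time, and we suppress that error.

## 3. Dictionary Selection by Sampling

### 3.1 Sampling from one distribution

Let $u$ be a distribution on the pool, from which the dictionary is drawn. Each signal chooses its own distribution from

$$\mathcal P(u)=\Big\{p\ge0:\ \sum_a p_a=1,\ \ p\le (k/s)u\Big\}.$$

Rejection sampling turns draws from $u$ into draws from $p$. Define

$$C(p)=\sum_a p_a\,aa^\top,\qquad h_j(c)=\frac{jc}{1+(j-1)c}\quad(j\ge1),\qquad h_0=0,$$

and apply $h_j$ to matrices through their eigenvalues. With $M=\min\{\mathrm{Bin}(K,s/k),\,r\}$, the surrogate for signal $t$ is

$$\Psi_t(p)=\mathbb E_M\big[y_t^\top h_M(C(p))\,y_t\big].$$

Lemma 1 shows that $\Psi_t$ is concave.

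### 3.2 Sampling atoms independently

Here the fractional dictionary $u$ and the fractional supports $z_t$ satisfy

$$u\in[0,1]^n,\qquad \sum_a u_a\le k,\qquad 0\le z_t\le u,\qquad \sum_a z_{t,a}\le s. \tag{2}$$

For a parameter $0\le\nu\le1/\beta$ and coefficients $x\in\mathbb R^n$, set

$$P(x,z)=\sum_a\frac{x_a^2}{z_a},\qquad Q(x,z)=\|Ax\|^2-\nu\|x\|^2+\frac{P(x,z)}{\beta}.$$

We take $0/0=0$ and require $x_a=0$ whenever $z_a=0$. The function $P$ is jointly convex. For $\xi=(u,(z_t,x_t)_t)$, the surrogate is

$$\Phi(\xi)=\sum_t\big(2\langle y_t,Ax_t\rangle-Q(x_t,z_t)\big).$$

To interpret $Q$, include each atom independently with the probability $p_a$ that solves $1/p_a-1=1/(\beta z_a)-\nu$. Then $Q(x,z)$ is exactly the second moment of the importance-weighted estimate of $Ax$.

If the whole pool is $\nu$-conditioned, $\Phi$ is concave. If only small sets are, it is nearly concave, and we optimize it by proximal steps.

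### 3.3 Algorithms

> **Algorithm 1: One distribution**
>
> 1. Maximize $\sum_t\Psi_t(p_t)$ over distributions $u$ and $p_t\in\mathcal P(u)$.
> 2. Draw $K$ atoms independently from $u$. Let $D$ be the set of atoms drawn.
> 3. For each $t$, accept each draw $a$ independently with probability $sp_{t,a}/(ku_a)$. Form $S_t$ from the first $r$ accepted draws, or from all of them if there are fewer.

> **Algorithm 2: Independent coins**
>
> If $r<100$, run Algorithm 1. Otherwise put $\delta=2\sqrt{\ln r/r}$. Do the following for each $\nu\in\{0,\frac1{\beta r},\frac2{\beta r},\dots,\frac1\beta\}$, and return the best solution found.
>
> 1. Start from $\xi^0=0$. For $\lceil r\ln r\rceil$ steps, let $\xi^{i+1}$ maximize $\Phi(\xi)-\nu\sum_t\|x_t-x_t^i\|^2$ subject to (2).
> 2. Round every iterate as follows. Draw independent uniform variables $R_a\in[0,1]$, and let
> $$\psi(z)=\frac{(1-\delta)\beta z}{1+(1-\nu)(1-\delta)\beta z},$$
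> $$D=\{a:R_a<\psi(u_a)\},\qquad S_t=\{a:R_a<\psi(z_{t,a})\}.$$
> 3. If $|D|>K$, replace $D$ and all supports by $\emptyset$. Otherwise replace each $S_t$ of size greater than $r$ by $\emptyset$.

Each step of Algorithm 2 is a concave maximization for every pool, because the proximal term cancels the convex term $\nu\|x_t\|^2$.

### 3.4 Theoretical Guarantees

Neither algorithm needs to know an eigenvalue. The first guarantee holds for every pool and every sparsity.

**Theorem 1.** *For all $\lambda\in(0,1]$, Algorithm 1 returns a $\beta$-solution of expected value at least*

$$\Big(1-\frac1{\sqrt{2\pi r}}\Big)\,\rho(\beta,\lambda,0)\,\mathrm{OPT}_\lambda .$$

For $\beta=1$ this is at least $0.3\lambda\,\mathrm{OPT}_\lambda$, and so at least $0.3\lambda_{\min}(s)\,\mathrm{OPT}$. The dependence on conditioning is linear, and adding atoms to the pool never weakens the bound on $\mathrm{OPT}_\lambda$.

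**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Suppose $r\ge2$ and every set of at most $m$ atoms is $\nu$-conditioned. For all positive $\lambda\in[\nu,1]$, Algorithm 2 returns a $\beta$-solution of expected value at least*

$$\Big(1-C_0\sqrt{\frac{\ln r}{r}}-C_0\frac rm\Big)\,\rho(\beta,\lambda,\nu)\,\mathrm{OPT}_\lambda .$$

It suffices for $m$ to be a large constant multiple of $r$, so the theorem covers overcomplete pools. If the whole pool is $\nu$-conditioned, the term $r/m$ disappears.

**Theorem 3.** *Fix rationals $\beta\ge1$ and $0\le\nu\le\lambda\le1$ with $\lambda>0$ and $\beta\nu<1$. Fix also $\varepsilon>0$ and $s_0$. It is NP-hard to find a $\beta$-solution of value at least $(\rho(\beta,\lambda,\nu)+\varepsilon)\mathrm{OPT}_\lambda$. This holds even when $T=1$, $k=s\ge s_0$ and the whole pool is $\nu$-conditioned. A randomized polynomial-time algorithm with this expected value would imply $\mathrm{NP}=\mathrm{RP}$.*

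Theorems 2 and 3 identify the threshold as $s\to\infty$. Over instances with unrestricted $s$, Theorems 1 and 3 determine the best ratio within an absolute constant factor.

We do not determine the best constant for each fixed small $s$. Some further loss is unavoidable there, since $s=1$ with an orthonormal pool contains maximum coverage. For small $s$ and nearly orthonormal pools, the earlier greedy bounds can exceed that of Theorem 1.

#### 3.4.1 Online Dictionary Selection

In the online problem of Fujii & Soma (2018), the dictionary $D_t$ is chosen before $y_t$ is revealed, and the support $S_t\subseteq D_t$ afterwards. They attain sublinear regret at their offline ratio. We do the same at the ratio of Theorem 1.

**Theorem 4.** *There is a polynomial-time online algorithm with $|D_t|\le K$ and $|S_t|\le r$ such that, for every sequence of signals and every $\lambda\in(0,1]$,*

$$\mathbb E\sum_t f_t(S_t)\ge\Big(1-\frac1{\sqrt{2\pi r}}\Big)\rho(\beta,\lambda,0)\,\mathrm{OPT}_\lambda-4\sqrt{KT\ln(en/k)}.$$

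## 4. Application to Sparse Regression

Take $T=1$ and $k=s$. For a normalized response, the objective is the $R^2$ statistic of the selected variables.

Forward selection has ratio $1-e^{-\gamma}$, where the submodularity ratio $\gamma$ is at least $\lambda_{\min}(2s)$ (Das & Kempe, 2011). This is optimal for general weakly submodular functions given by value oracles (Harshaw et al., 2019). Axiotis & Sviridenko (2021) approach the optimal fit with a sparsity increase that is linear in a restricted condition number. In terms of the smallest eigenvalue, our results give the sharp constant for both tasks.

**Corollary 1.** *Fix a rational $\nu\in(0,1)$ and $\varepsilon\in(0,1)$. Given an integer $r\ge s$, suppose $\lambda_{\min}(\lceil2C_0r/\varepsilon\rceil)\ge\nu$. In polynomial time one can select at most $r$ variables whose expected $R^2$ is at least*

$$(1-\varepsilon)\min\{1,\ \nu r/s\}$$

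*times that of the best $s$ variables. For every fixed rational $r/s<1/\nu$, attaining the ratio $\nu r/s+\varepsilon$ is NP-hard.*

Thus $\lceil s/\nu\rceil$ variables suffice for a $(1-\varepsilon)$ fraction of the optimum, and no smaller constant multiple of $s$ suffices for all $\varepsilon$.

Table 1 compares the eigenvalue guarantees at the original budgets. On an individual instance, $\gamma$ may be much larger than $\nu$, so bounds stated through $\gamma$ are not subsumed.

| Setting | Earlier ratio | This paper, large $s$ | NP-hard above |
|---|---|---|---|
| Regression, $\nu$-conditioned pool | $1-e^{-\nu}$ | $\nu-o(1)$ | $\nu$ |
| Dictionary, $\nu$-conditioned pool | $\Theta(\nu^2)$, or $(1-1/e)\nu/\lambda_{\max}(s)$ | $\nu-o(1)$ | $\nu$ |
| Dictionary, $\lambda$-conditioned optimal supports only | no constant known to us | $\frac{\lambda}{1+\lambda}-o(1)$ | $\frac\lambda{1+\lambda}$ |

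*Table 1. Approximation ratios for $\beta=1$.*

## References

- Altschuler, J., Bhaskara, A., Fu, G., Mirrokni, V., Rostamizadeh, A., and Zadimoghaddam, M. Greedy column subset selection: New bounds and distributed algorithms. *ICML*, 2016.
- Axiotis, K. and Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
- Balkanski, E., Mirzasoleiman, B., Krause, A., and Singer, Y. Learning sparse combinatorial representations via two-stage submodular maximization. *ICML*, 2016.
- Bhaskara, A. and Tai, W. M. Approximate guarantees for dictionary learning. *COLT*, 2019.
- Das, A. and Kempe, D. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- Dong, H., Chen, K., and Linderoth, J. Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. Preprint, 2015.
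- Dudycz, S., Manurangsi, P., Marcinkowski, J., and Sornat, K. Tight approximation for proportional approval voting. *IJCAI*, 2020.
- Feige, U. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.
- Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. *COLT*, 2015.
- Fujii, K. and Soma, T. Fast greedy algorithms for dictionary selection with generalized sparsity constraints. *NeurIPS*, 2018.
- Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.
- Jaggi, M. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- Krause, A. and Cevher, V. Submodular dictionary selection for sparse representation. *ICML*, 2010.
- Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.
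- Pilanci, M., Wainwright, M. J., and El Ghaoui, L. Sparse learning via Boolean relaxations. *Mathematical Programming*, 2015.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Ross, S., Zhou, J., Yue, Y., Dey, D., and Bagnell, J. A. Learning policies for contextual submodular prediction. *ICML*, 2013.
- Stan, S., Zadimoghaddam, M., Krause, A., and Karbasi, A. Probabilistic submodular maximization in sub-linear time. *ICML*, 2017.

## Appendix: Proofs of Theoretical Results

### Preliminaries

Lemmas 1 and 2 concern Algorithm 1, and Lemmas 3 and 4 concern Algorithm 2. We drop the index $t$ when only one signal is involved.

**Lemma 1.** *Steps 2 and 3 of Algorithm 1, applied to any $u$ and $p\in\mathcal P(u)$, give $\mathbb E f(S)\ge\Psi(p)$. The function $\Psi$ is concave, and its gradient $g$ at $p$ satisfies $0\le g_a\le r$ and $\langle g,p\rangle\le1$.*

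*Proof.* Each draw is accepted with probability $s/k$, and an accepted draw has law $p$. So the number of retained draws is distributed as $M$. Given that this number is $j\ge1$, the retained atoms $a_1,\dots,a_j$ are independent with law $p$.

Write $C=C(p)$, and put

$$w_j=(I+(j-1)C)^{-1}y,\qquad W=\sum_{i=1}^j\langle a_i,w_j\rangle a_i .$$

Then $\mathbb EW=jCw_j$. Since atoms have unit norm,

$$\mathbb E\|W\|^2=j\,w_j^\top Cw_j+j(j-1)\|Cw_j\|^2=j\,y^\top Cw_j .$$

By (1), the conditional expectation of $f(S)$ is at least $j\,y^\top Cw_j=y^\top h_j(C)y$. Averaging over $j$ proves the first claim.

The function $h_1$ is linear. For $j\ge2$,

$$h_j(C)=\frac j{j-1}\Big(I-(I+(j-1)C)^{-1}\Big). \tag{3}$$

Hence $y^\top h_j(C)y$ is concave in $C$ and nondecreasing in the semidefinite order.Its derivative in $p_a$ is $j\langle a,w_j\rangle^2\in[0,j]$. The average of these derivatives under $p$ is $j\,w_j^\top Cw_j\le y^\top h_j(C)y\le1$, using $0\preceq C\preceq I$. Average over $j\le r$ to finish. ∎

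**Lemma 2.** *Let $|D|=k$, and let $u^*$ be uniform on $D$. For every $\lambda$-conditioned $S\subseteq D$ with $|S|\le s$, some $p^*\in\mathcal P(u^*)$ satisfies*

$$\Psi(p^*)\ge\Big(1-\frac1{\sqrt{2\pi r}}\Big)\frac{\beta\lambda}{1+\beta\lambda}\,f(S).$$

*Proof.* Let $p^*$ be uniform on $s$ atoms of $D$ that include $S$. Then $p^*\in\mathcal P(u^*)$ and $C(p^*)\succeq s^{-1}\sum_{a\in S}aa^\top$. The latter matrix has eigenvalues at least $\lambda/s$ on the span of $S$. By monotonicity,

$$\Psi(p^*)\ge f(S)\,\mathbb E\,h_M(\lambda/s).$$

Since $h_j(c)/j$ is nonincreasing in $j$,

$$\mathbb E\,h_M(\lambda/s)\ge\frac{\mathbb EM}r\,h_r(\lambda/s)\ge\frac{\mathbb EM}{r}\cdot\frac{\beta\lambda}{1+\beta\lambda}.$$

A binomial variable is dominated in convex order by a Poisson variable with the same mean. With Stirling's bound, this gives

$$\frac{\mathbb EM}r\ge\frac{\mathbb E\min\{\mathrm{Poi}(r),r\}}r=1-\frac{r^re^{-r}}{r!}\ge1-\frac1{\sqrt{2\pi r}}.\qquad∎$$

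The first inequality of the next lemma is the transfer principle of Oliveira (2016). We include its proof.

**Lemma 3.** *Suppose every set of at most $m\ge2$ atoms is $\nu$-conditioned. Then for all $x$,*

$$\|Ax\|^2-\nu\|x\|^2\ge-\frac{\|x\|_1^2}{m-1}. \tag{4}$$

*Suppose also that $\beta\nu\le1$ and $\omega:=r/(m-1)\le1/2$. If $z\in[0,1]^n$ and $\sum_a z_a\le s$, then $P=P(x,z)$ and $Q=Q(x,z)$ satisfy*

$$\|x\|^2\le P,\qquad \|x\|_1^2\le sP,\qquad \|Ax\|^2\le Q,\qquad P/\beta\le2Q. \tag{5}$$

*Proof.* Assume $x\ne0$. Draw $m$ independent coordinates $a_i$ with probabilities $|x_a|/\|x\|_1$. Let $X$ be the average of the vectors $\|x\|_1\operatorname{sign}(x_{a_i})\mathbf e_{a_i}$, and put $B=A^\top A-\nu I$. Since $X$ is $m$-sparse,

$$0\le\mathbb E\,X^\top BX=\Big(1-\frac1m\Big)x^\top Bx+\frac{1-\nu}m\|x\|_1^2,$$

which gives (4).

The first inequality of (5) follows from $z\le1$, and the second from Cauchy–Schwarz. The third follows from $\nu\|x\|^2\le P/\beta$. Finally, (4) and the second inequality give $Q\ge(1-\omega)P/\beta$. ∎

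**Lemma 4.** *Assume all hypotheses of Lemma 3 and $r\ge100$. Steps 2 and 3 of Algorithm 2, applied to any feasible $\xi$, return a $\beta$-solution of expected value at least $\Phi(\xi)/(1+5\delta)$.*

*Proof.* We have $\delta\le1/2$. On $[0,1]$ the function $\psi$ is increasing, and $\psi(z)\le\min\{1,(1-\delta)\beta z\}$ because $\beta\nu\le1$. In particular, the output is a $\beta$-solution.

Fix a signal, ignore atoms with $z_a=0$, and write $p_a=\psi(z_a)$. Let $S$ and $D$ be the sets before step 3. Let $G$ be the event that $|S|\le r$ and $|D|\le K$.

By the Chernoff bound, a sum of independent Bernoulli variables with mean at most $(1-\delta)b$ reaches $b$ with probability at most $e^{-\delta^2b/2}$. Apply this to the atoms other than $a$, with $b=r$ and with $b=K\ge r$. It gives

$$\pi_a:=\Pr(G\mid a\in S)\ge1-2/r^2.$$

Define

$$x'_a=\frac{x_a}{\pi_a},\qquad W=\sum_{a\in S}\frac{x_a'}{p_a}\,a.$$

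Then $\mathbb E[\mathbf 1_GW]=Ax$, and independence gives

$$\mathbb E[\mathbf 1_G\|W\|^2]\le\mathbb E\|W\|^2=\|Ax'\|^2+\sum_a(x_a')^2\Big(\frac1{p_a}-1\Big).$$

For the first term, (5) yields

$$\|A(x'-x)\|\le\frac4{r^2}\|x\|_1\le\frac4{r^2}\sqrt{2rQ}\le\frac{\sqrt Q}r.$$

As $\|Ax\|^2\le Q$, it follows that $\|Ax'\|^2\le\|Ax\|^2+3Q/r$.

For the second term, the definition of $\psi$ and (5) yield

$$\sum_ax_a^2\Big(\frac1{p_a}-1\Big)=\frac P{(1-\delta)\beta}-\nu\|x\|^2\le Q-\|Ax\|^2+4\delta Q\le3Q.$$

The summands are nonnegative, and $(x'_a)^2\le(1+1/r)x_a^2$. So replacing $x$ by $x'$ adds at most $3Q/r$. Altogether,

$$\mathbb E[\mathbf 1_G\|W\|^2]\le(1+4\delta+6/r)Q\le(1+5\delta)Q.$$

Use $w=\mathbf 1_GW/(1+5\delta)$ in (1). The signal's expected value is at least $(2\langle y,Ax\rangle-Q)/(1+5\delta)$. Sum over the signals. ∎

For hardness we use the following known form of Label Cover.

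**Fact** (Feige, 1998; see Dudycz et al., 2020, for this formulation). *Fix an integer $q\ge2$ and $\zeta>0$. An instance consists of a regular $q$-uniform hypergraph $(U,E)$, possibly with repeated edges, and finite sets of labels and colors. For every $v\in e\in E$ there is a map $\phi_{e,v}$ from labels to colors. It is NP-hard to distinguish the following cases.*

- **Yes:** *Some labeling of $U$ gives, in every edge, the same color to all $q$ vertices.*
- **No:** *Under every labeling, at most a $\zeta$ fraction of the edges contain two distinct vertices of the same color.*

### Proofs of Main Results

**Proof of Theorem 1.** Pad a dictionary attaining $\mathrm{OPT}_\lambda$ to exactly $k$ atoms. Applying Lemma 2 to each signal gives a feasible point for step 1 whose objective is at least the claimed bound. By Lemma 1, the expected value of the output is at least the optimum of that program. ∎

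**Proof of Theorem 2.** For large enough $C_0$, the claim is vacuous unless $r\ge100$ and $m\ge2r+1$. We may therefore assume both.

Replace $\nu$ by the largest grid value not exceeding it. The conditioning hypothesis is preserved, $\beta\nu\le1$, and $\rho$ decreases by a factor of at most $1+1/r$. We analyze this run, writing $\rho=\rho(\beta,\lambda,\nu)$ and $\Gamma=\rho\,\mathrm{OPT}_\lambda$.

*A comparator.* Let $D^*$ and $S_t^*$ attain $\mathrm{OPT}_\lambda$, and let $\bar x_t$ be the least-squares coefficients on $S_t^*$. Then

$$\langle y_t,A\bar x_t\rangle=\|A\bar x_t\|^2=f_t(S_t^*),\qquad\|\bar x_t\|^2\le f_t(S_t^*)/\lambda.$$

Define $\xi^*$ by $u^*=\mathbf 1_{D^*}$, $z_t^*=\mathbf 1_{S_t^*}$ and $x_t^*=\rho\bar x_t$. We have

$$Q(x_t^*,z_t^*)\le\rho^2\Big(1+\frac{1/\beta-\nu}\lambda\Big)f_t(S_t^*)=\rho f_t(S_t^*).$$

Let $Q^*$ and $Q^i$ denote the sum of $Q$ over all signals at $\xi^*$ and $\xi^i$, and define $P^*$ and $P^i$ likewise. Then $Q^*\le\Gamma$ and $\Phi(\xi^*)=2\Gamma-Q^*\ge\Gamma$.

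*Case 1: some iterate has $Q^i>4\Gamma$.* A proximal step never decreases $\Phi$, so $\Phi(\xi^i)\ge\Phi(\xi^0)=0$. Halving all coefficients of $\xi^i$ gives a point of objective

$$\tfrac12\Phi(\xi^i)+\tfrac14Q^i>\Gamma.$$

The rounding does not use the coefficients. By Lemma 4, rounding $\xi^i$ therefore has expected value at least $\Gamma/(1+5\delta)$.

*Case 2: every iterate has $Q^i\le4\Gamma$.* Fix $i$ and let $d_t=x_t^*-x_t^i$. By (5),

$$\frac{2(P^i+P^*)}\beta\le4(Q^i+Q^*)\le20\Gamma.$$

Also by (5), $\sum_t\|d_t\|_1^2\le2s(P^i+P^*)$ and $\sum_t\|d_t\|^2\le2(P^i+P^*)$. With (4) and $\nu\le1/\beta$, these give

$$\sum_t\big(\|Ad_t\|^2-\nu\|d_t\|^2\big)\ge-20\omega\Gamma,\qquad \nu\sum_t\|d_t\|^2\le20\Gamma.$$

Set $\theta=1/r$. The point $(1-\theta)\xi^i+\theta\xi^*$ is feasible for the next proximal step. Using convexity of $P$ and expanding the quadratic terms,

$$\begin{aligned}
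\Phi(\xi^{i+1})&\ge(1-\theta)\Phi(\xi^i)+\theta\Phi(\xi^*)+\theta(1-\theta)\sum_t\big(\|Ad_t\|^2-\nu\|d_t\|^2\big)-\theta^2\nu\sum_t\|d_t\|^2\\
&\ge(1-\theta)\Phi(\xi^i)+\theta(1-20\omega-20\theta)\Gamma.
\end{aligned}$$

After $\lceil r\ln r\rceil$ steps, the objective is at least $(1-20\omega-21/r)\Gamma$. Apply Lemma 4 to the last iterate.

In both cases, one of the rounded solutions has the claimed expected value. The algorithm returns the best of them. ∎

**Proof of Theorem 3.** Choose a rational $\alpha>0$ with $\lambda-\nu\le\alpha\le1-\nu$ and

$$\frac{\beta(\alpha+\nu)}{1+\beta\alpha}\le\rho(\beta,\lambda,\nu)+\frac\varepsilon4. \tag{6}$$

If $\lambda>\nu$, take $\alpha=\lambda-\nu$. Otherwise any sufficiently small $\alpha$ works.

Start from an instance of the Fact, with $q$ and $\zeta$ to be chosen later, and let $\Delta$ be its vertex degree. Taking disjoint copies preserves both cases, so assume that $|U|\ge s_0$ and that $\beta|U|$ is an integer. Put $k=s=|U|$ and $\theta=\alpha/q$.

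*Construction.* The space is an orthogonal sum of blocks, one for each edge. Block $e$ is spanned by the following mutually orthogonal pieces:

- a unit vector $y_e$;
- for each color $c$, a copy of $\mathbb R^{q-1}$ containing a regular simplex of unit vectors $(w_{e,c,v})_{v\in e}$ that sum to zero;
- a unit vector $o_{e,v,\ell}$ for each $v\in e$ and each label $\ell$.

Define the unit vectors

$$g_{e,v,\ell}=\sqrt\theta\,y_e+\sqrt{1-\nu-\theta}\;w_{e,\phi_{e,v}(\ell),v}+\sqrt\nu\,o_{e,v,\ell}.$$

The atoms and the signal are

$$a_{v,\ell}=\frac1{\sqrt\Delta}\sum_{e\ni v}g_{e,v,\ell},\qquad y=\frac1{\sqrt{|E|}}\sum_e y_e.$$

The private vectors $o_{e,v,\ell}$ make the whole pool $\nu$-conditioned. Inner products between atoms are rational. All inner products $\langle y,a_{v,\ell}\rangle$ are equal, so rescaling $y$ makes them rational without affecting any ratio.

*Yes case.* Let $S$ consist of the $s$ atoms given by a satisfying labeling. In each block, their $q$ vectors $g_{e,v,\ell}$ use one complete simplex. The Gram matrix of these vectors has eigenvalue $\alpha+\nu$ on the all-ones vector. Its other eigenvalues equal

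$$\nu+\frac q{q-1}(1-\nu-\theta)\ge1\ge\alpha+\nu.$$

Summing over blocks and using regularity shows that $S$ is $(\alpha+\nu)$-conditioned, and hence $\lambda$-conditioned.

In each block, the sum of these $q$ vectors has inner product $\sqrt{\alpha q}$ with $y_e$ and squared norm $(\alpha+\nu)q$. Projecting $y$ onto the sum of the atoms of $S$ therefore gives

$$\mathrm{OPT}_\lambda\ge\frac\alpha{\alpha+\nu}. \tag{7}$$

*No case.* Let $S$ be any set of at most $\beta s$ atoms. Define

$$L_v=\{\ell:a_{v,\ell}\in S\},\qquad j_e=\sum_{v\in e}|L_v|.$$

By regularity, the average of $j_e$ is at most $\beta q$.

Let $f_e$ be the squared norm of the projection of $y_e$ onto the span of $\{g_{e,v,\ell}:v\in e,\ \ell\in L_v\}$. The span of $S$ lies in the orthogonal sum of these spans, so

$$f(S)\le\frac1{|E|}\sum_e f_e.$$

Call $e$ *colliding* if two distinct vertices of $e$ have listed labels of the same color. For any $J>0$, at most a $\beta q/J$ fraction of the edges have $j_e>J$.

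Now label each vertex independently and uniformly from its list, arbitrarily if the list is empty. A colliding edge with $j_e\le J$ receives a repeated color with probability at least $J^{-2}$. Hence the fraction of colliding edges is at most $\beta q/J+\zeta J^2$. On these edges we use $f_e\le1$.

Consider a non-colliding edge with $j=j_e\ge1$. Take a combination $W=\sum x_{v,\ell}\,g_{e,v,\ell}$ of its listed vectors, with coefficient sum $\sigma$. Group the terms by color. All terms in one group share the same simplex vector, and the simplex vectors of different groups are orthogonal. Writing $\sigma_c$ for the at most $j$ group sums, Cauchy–Schwarz gives

$$\|W\|^2=\theta\sigma^2+(1-\nu-\theta)\sum_c\sigma_c^2+\nu\|x\|^2\ge\Big(\theta+\frac{1-\theta}j\Big)\sigma^2.$$

Since $\langle y_e,W\rangle^2=\theta\sigma^2$, it follows that

$$f_e\le\frac{j\theta}{1-\theta+j\theta}.$$

This bound also holds for $j=0$, and it is increasing and concave in $j$. By Jensen's inequality,

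$$f(S)\le\frac{\beta\alpha}{1+\beta\alpha-\alpha/q}+\frac{\beta q}J+\zeta J^2. \tag{8}$$

*The gap.* Choose $q$ large, then $J$ large, then $\zeta$ small. By (6), the right side of (8) can be made at most $(\rho+\varepsilon/2)\,\alpha/(\alpha+\nu)$. By (7), a $(\rho+\varepsilon)$-approximation distinguishes the two cases.

Values lie in $[0,1]$. So a randomized algorithm with that expected ratio exceeds the bound (8) with constant probability in the Yes case, and never in the No case. ∎

**Proof of Theorem 4.** Put $\Lambda=\ln(en/k)$. If $T<K\Lambda$, the claim follows from $\mathrm{OPT}_\lambda\le T$. Otherwise let $\eta=\sqrt{\Lambda/(KT)}\le1/K$, and let $u_1$ be uniform on the pool.

*The algorithm.* In round $t$, draw $D_t$ from $u_t$ as in Algorithm 1. After seeing $y_t$, find $p_t\in\mathcal P(u_t)$ whose gradient $g_t=\nabla\Psi_t(p_t)$ satisfies

$$\max_{p\in\mathcal P(u_t)}\langle g_t,p-p_t\rangle\le1/T.$$

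By (3), the second derivative of $\Psi_t$ along any segment between distributions has magnitude at most $2r^2$. The Frank–Wolfe method therefore finds such a point in $O(r^2T)$ iterations (Jaggi, 2013).

Choose $S_t$ by step 3 of Algorithm 1. Since $p_t$ does not depend on the draws, Lemma 1 gives $\mathbb Ef_t(S_t)\ge\Psi_t(p_t)$.

Maximizing $\langle g_t,p\rangle$ over $\mathcal P(u_t)$ amounts to filling the coordinates in decreasing order of $g_{t,a}$. Let $\tau_t\ge0$ be the value of $g_{t,a}$ at the last coordinate used. Set

$$b_{t,a}=\frac ks\,(g_{t,a}-\tau_t)_+\in[0,K],\qquad u_{t+1,a}\propto u_{t,a}\,e^{\eta b_{t,a}}.$$

*Linearization.* For every distribution $u$ and every $p\in\mathcal P(u)$,

$$\langle g_t,p\rangle\le\tau_t+\langle b_t,u\rangle.$$

Equality holds for $u=u_t$ and the maximizing $p$. Hence $\tau_t+\langle b_t,u_t\rangle\le\langle g_t,p_t\rangle+1/T$. In particular, $\langle b_t,u_t\rangle\le2$ by Lemma 1.

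Let $u^*$ and $p_t^*$ be given by Lemma 2 for a solution attaining $\mathrm{OPT}_\lambda$, padded to $k$ atoms. Concavity yields

$$\Psi_t(p_t^*)-\Psi_t(p_t)\le\langle g_t,p_t^*-p_t\rangle\le\langle b_t,u^*-u_t\rangle+1/T. \tag{9}$$

*Regret.* Using $e^x\le1+x+x^2$ on $[0,1]$,

$$\mathrm{KL}(u^*\|u_{t+1})-\mathrm{KL}(u^*\|u_t)\le-\eta\langle b_t,u^*-u_t\rangle+\eta^2\sum_a u_{t,a}b_{t,a}^2.$$

The last sum is at most $2K$, and $\mathrm{KL}(u^*\|u_1)\le\Lambda$. Telescoping and applying (9),

$$\sum_t\big(\Psi_t(p_t^*)-\Psi_t(p_t)\big)\le\frac\Lambda\eta+2\eta KT+1\le4\sqrt{KT\Lambda}.$$

The lower bound on $\Psi_t(p_t^*)$ from Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** Take $\beta=r/s$ and $\lambda=\nu$. Then $\mathrm{OPT}_\lambda=\mathrm{OPT}$ and $\rho=\min\{1,\nu r/s\}$.

If $r\ge2$ and $C_0\sqrt{\ln r/r}\le\varepsilon/2$, apply Theorem 2. Otherwise $r$ is bounded in terms of $\varepsilon$, and exhaustive search takes polynomial time. The hardness statement is Theorem 3 with $\lambda=\nu$. ∎
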